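# LOWER BOUNDS FOR ORIENTING MIXED GRAPHS WITH TERMINALS

Claude

*Autonomous unpublished manuscript*

By the Edmonds–Giles theorem, a mixed graph with a $k$-strongly connected fractional orientation also has an integral one, and Frank's algorithm finds the cheapest. We show that this fails, even approximately, when connectivity is required only between terminals.

For every fixed $k\ge2$ it is NP-hard to distinguish mixed graphs having an orientation that is $k$-connected on the terminals from those having none that is 2-connected on them. On $n$ vertices, the fractional connectivity can exceed the integral one by a factor $n^{1/13}$. The integral optimum cannot be approximated within this factor unless NP $\subseteq$ BPP. Corresponding bounds follow for well-balanced orientations.

In the other direction, a fractional orientation that is $k$-connected on the terminals can be rounded at no extra cost, losing at most one unit of connectivity per non-terminal vertex. This is best possible up to a constant factor.

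## 0. Introduction

In [8] Frank gave an algorithmic proof of the Edmonds–Giles theorem [7]. As a new application he found a cheapest $k$-strongly connected orientation of a graph. Prohibitive costs fix the directions of some edges, so his method covers mixed graphs as well. It shows that every $k$-strongly connected fractional orientation can be rounded with no loss of connectivity and no increase in cost.

Without costs or fixed directions, much more is known. Nash-Williams [15] proved that every undirected graph has a well-balanced orientation, which keeps half of the edge-connectivity, rounded down, between every two vertices. In particular, rounding loses nothing if $k$-connectivity is required only on a set $T$ of terminals. We ask how far Frank's result extends in this direction. The cut function is still submodular, and the only change is that the sets to be covered need not form a crossing family.

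An exact extension is known to be unlikely. Bernáth and Joret [5] proved that it is NP-complete to decide whether a mixed graph has a well-balanced orientation, and counterexamples to several strengthenings of Nash-Williams' theorem are collected in [4]. Rooted orientation problems with terminals are NP-hard in undirected graphs too [3, 12], but there a factor 2 can be guaranteed [12]. We know of no earlier result excluding a constant factor for the connectivity between terminals in mixed graphs.

We show that there is no such factor. Connectivity 1 can always be kept, by a theorem of Boesch and Tindell [6], but no fixed fractional connectivity guarantees connectivity 2. Even the promise of an integral orientation with any fixed connectivity does not enable us to find a 2-connected one efficiently, unless P = NP. A second construction shows that the loss can be a power of the number of vertices. We do not claim that our exponents are optimal.

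There is an obstacle to such constructions. If two paths to a common root compete for an edge, the loser can continue along the path of the winner. We make these detours nearly worthless by forcing all the detours of one terminal through a few arrows. The obstacle does not arise when separate source–target pairs are to be joined, as in [1, 9, 17].

Finally, we use the Edmonds–Giles theorem to show that the additive loss is at most the number of non-terminals. Our examples show that this is the right order of magnitude.

## 1. Preliminaries

A *mixed graph* $M=(V,A,E)$ has a set $A$ of arrows and a set $E$ of undirected edges. Parallel arrows and edges are allowed, and there are no loops. Put $n=|V|$ and $[m]=\{1,\dots,m\}$. A *path* in $M$ follows arrows forwards and may use edges in either direction.

A *fractional orientation* $x$ replaces every edge $uv$ by two opposite arrows whose capacities $x(uv),x(vu)\ge0$ have sum 1. The arrows of $A$ have capacity 1. If $x$ is 0–1 valued, it is an *orientation*. If $x\equiv\frac12$, it is the *half orientation*. Given a cost $c(uv)$ for each direction of each edge, the cost of $x$ is $cx$.

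Write $\rho_x(X)$ and $\delta_x(X)$ for the capacities entering and leaving $X$, and $\lambda_x(u,v)$ for the maximum value of a flow from $u$ to $v$.

Let $T\subseteq V$, $|T|\ge2$, be the set of *terminals*. A set *splits* $T$ if it contains some but not all terminals. Put
$$\kappa_x=\min\{\lambda_x(u,v):u,v\in T,\ u\ne v\}=\min\{\rho_x(X):X\text{ splits }T\}.$$
We call $x$ *$k$-connected on $T$* if $\kappa_x\ge k$. Let $\kappa$ be the maximum of $\kappa_x$ over orientations, and $\kappa^*$ the maximum over fractional orientations. The results of Frank and Nash-Williams give $\kappa=\lfloor\kappa^*\rfloor$ when $T=V$ and when $A=\emptyset$, respectively.

**Theorem 1.** *Let $k\ge2$ be an integer.*

(a) *There is a mixed graph on $2^{O(k)}$ vertices with $\kappa^*\ge k$ and $\kappa=1$.*

(b) *For fixed $k$, it is NP-hard to distinguish mixed graphs with $\kappa\ge k$ from those with $\kappa=1$.*

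**Theorem 2.** (a) *There are arbitrarily large mixed graphs with $\kappa\ge1$ and*
$$\kappa^*/\kappa\ge\max\bigl(n^{1/13},\,|T|^{1/7}\bigr).$$

(b) *For every $g\ge2$ there are $\gamma>0$ and arbitrarily large mixed graphs, all with the same number of terminals, such that $\kappa^*\ge\gamma n$ and $\kappa\le\kappa^*/g$.*

**Theorem 3.** *Unless* NP $\subseteq$ BPP, *no polynomial algorithm finds, in every mixed graph with terminals, an orientation $x$ with $\kappa_x\ge\kappa/n^{1/13}$.*

The next theorem limits the possible loss.

**Theorem 4.** (a) *For every fractional orientation $x^*$ and all costs $c$, there is an orientation $x$ with*
$$cx\le cx^*,\qquad \kappa_x\ge\lfloor\kappa_{x^*}\rfloor-|V-T|,$$
*and $\lfloor\rho_{x^*}(v)\rfloor\le\rho_x(v)\le\lceil\rho_{x^*}(v)\rceil$ for every vertex $v$. For rational data it can be found in polynomial time.*

(b) $\kappa\ge\lfloor\kappa^*/(4|T|)\rfloor$.

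(c) *If $\kappa^*\ge1$, an orientation that is 1-connected on $T$ exists and can be found in polynomial time.*

For $T=V$, part (a) is Frank's result. By Theorem 2(b), the term $|V-T|$ cannot be replaced by $o(|V-T|)$. By Theorem 2(a), the factor in (b) must be at least a fixed power of $|T|$. Part (c) is essentially the theorem of [6], and it shows that the value 1 in Theorem 1 is the lowest possible.

## 2. Rooted networks

A *rooted network* is a mixed graph with a root $r$, a set of *hubs* and a non-empty set $Q$ of *senders*, such that:

- each hub has exactly one arrow to $r$, and nothing else is incident with $r$;
- each sender is incident only with outgoing arrows, no two of them parallel;
- every vertex can reach $r$ along arrows.

In any orientation of a rooted network, every sender $t$ satisfies
$$\lambda_x(t,r)\le\text{the number of hubs reachable from }t.\tag{1}$$

The *closure* of the network is obtained by adding $n$ parallel arrows from $r$ to every other vertex and taking $T=Q\cup\{r\}$.

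**Lemma 5.** *The arrows of the closure form a strongly connected digraph. For every fractional orientation,*
$$\kappa_x=\min_{t\in Q}\lambda_x(t,r)\le n,$$
*where the flows on the right are taken in the rooted network.*

**Proof.** The first statement is clear. No new arrow leaves a subset of $V-r$, so $\lambda_x(t,r)$ is unchanged. It is at most $n$, since $t$ has at most $n$ arrows. In the closure we have $\lambda_x(r,t)\ge n$. For two senders, $\lambda_x(t,t')\ge\min(\lambda_x(t,r),\lambda_x(r,t'))$. □

In particular, every closure has $\kappa\ge1$.

## 3. From $k$ to one

We now prove Theorem 1. Consider a formula in conjunctive normal form in which every clause has one to three literals, on distinct variables, and every variable occurs at most three times. Satisfiability of such formulas is NP-complete [16].

Let $H$ be the bipartite incidence graph of clauses and variables. Its degrees are at most 3. For each vertex $v$ we define a family $\mathscr K(v)$ of sets of edges at $v$. If $v$ is a clause, the only member is the set of all its edges. If $v$ is a variable, the members are the pairs consisting of one positive and one negative occurrence.

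Call an orientation of $H$ *good* if, for every $v$, each member of $\mathscr K(v)$ contains an edge directed away from $v$. This says that every clause sends an arrow to some variable, and that all occurrences entering any one variable have the same sign. Hence a good orientation exists if and only if the formula is satisfiable.

Obtain $H^*$ by replacing each vertex of $H$ by $12k$ copies and each edge by a complete bipartite graph. Build a rooted network as follows.

(i) For every vertex $a$ of $H^*$, take a hub $h(a)$.

(ii) For every edge $ab$ of $H^*$, take two vertices $w(a,b)$ and $w(b,a)$ joined by an edge. Add arrows from $w(a,b)$ to $h(a)$ and from $w(b,a)$ to $h(b)$.

(iii) Let $a$ be a copy of $v$ and let $K\in\mathscr K(v)$. Let $J$ consist of exactly $2k$ copies of $u$ for each edge $vu\in K$. For every such choice, take a sender $t(a,J)$ with an arrow to $w(a,b)$ for each $b\in J$.

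Let $M$ be the closure. It has $2^{O(k)}|V(H)|$ vertices. For a fixed sender, the paths
$$t(a,J),\ w(a,b),\ w(b,a),\ h(b),\ r\qquad(b\in J)\tag{2}$$
share no arrow or edge. There are at least $2k$ of them, so the half orientation is $k$-connected on $T$.

In an orientation of $M$, say that $a$ *beats* $b$ if the edge in (ii) is directed from $w(a,b)$ to $w(b,a)$.

**Claim.** *If $H$ has a good orientation, then $\kappa\ge k$.*

**Proof.** Whenever $vu$ is an arrow of the good orientation, let every copy of $v$ beat every copy of $u$. For each sender, at least $2k$ of the paths (2) are then directed paths. □

**Claim.** *If $\kappa\ge2$, then $H$ has a good orientation.*

**Proof.** Fix an orientation with $\kappa_x\ge2$. Say that a copy $a$ of $v$ *claims* the edge $vu$ if fewer than $2k$ copies of $u$ beat $a$.

Each copy $a$ of $v$ claims an edge in every $K\in\mathscr K(v)$. Otherwise we could choose $J$ in (iii) so that all its members beat $a$. The only hub reachable from $t(a,J)$ would then be $h(a)$, contrary to (1).

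Say that $v$ *owns* $vu$ if at least $4k$ copies of $v$ claim it. No edge is owned by both ends. Indeed, take $4k$ claiming copies on each side. Each of the $16k^2$ pairs between the two sides has a loser, but these copies lose at most $8k(2k-1)<16k^2$ such contests altogether.

There are at most three edges at $v$, and each edge that $v$ does not own is claimed by fewer than $4k$ of its copies. Hence some copy of $v$ claims only edges owned by $v$. It follows that every $K\in\mathscr K(v)$ contains an edge owned by $v$. Direct each owned edge away from its owner and the other edges arbitrarily. This orientation is good. □

The two claims prove Theorem 1(b). The formula $y\wedge\neg y$ gives Theorem 1(a). □

## 4. Pair systems

The preceding example has exponential size in $k$. To obtain a polynomial gap, we first make many paths compete with one another. Their detours will be dealt with in Section 5.

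A *pair system* is a mixed graph $G$ on $N$ vertices together with a set of $q\ge1$ ordered pairs $(s,z)$ of distinct vertices, such that $G$ contains a path from $s$ to $z$ for each pair. An orientation *joins* a pair if it contains a directed such path. Let $\mathrm{opt}$ be the largest number of pairs joined by one orientation. Then
$$q\le N^2,\qquad \mathrm{opt}\ge q/N.\tag{3}$$
The second inequality holds because a tree directed towards $z$ joins all pairs with target $z$.

A *term* is a consistent, possibly empty, conjunction of literals. For a non-empty list $\Phi$ of terms, let $\mathrm{val}$ be the largest fraction of them satisfied by one assignment.

The next lemma is a tool assembled from familiar ideas. These are Behrend's sphere [2], graphs with unique paths as in Hesse [11], and sampling followed by a union bound over orientations, as in Włodarczyk [17].

**Lemma 6.** *Let $R$ be a sufficiently large integer. Let $\Phi$ be a list of terms in $L\ge1$ variables, with $L+1\le R^{1/401}$ and $\mathrm{val}\ge R^{-396}$. In time polynomial in $R$ and $|\Phi|$, one can construct a random pair system without parallel arrows or edges and with $N\le R^{400}$, such that with probability at least $0.99$,*
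$$\tfrac12\,q\cdot\mathrm{val}\le\mathrm{opt}\le2q\cdot\mathrm{val}.$$

**Proof.** Put $d=399$ and $B=(L+1)R$. The squared lengths of the vectors in $[R]^d$ take at most $dR^2$ values. Hence some set $D\subseteq[R]^d$ of at least $R^{d-2}/d$ vectors lies on a sphere centred at the origin.

For every $y\in[2B]^d$, take vertices $(0,y)$ and $(L+1,y)$. For every such $y$ and every $l\in[L]$, take vertices $(l,y,0)$ and $(l,y,1)$ joined by an edge. Call $l$ the *level* and $(l,y)$ the *position* of a vertex. For large $R$,
$$N=(2L+2)(2B)^d=2^{400}(L+1)^{400}R^{399}\le R^{400}.$$

A *line* is a pair $(y,v)\in[B]^d\times D$. Its positions are $(l,y+lv)$ for $0\le l\le L+1$. Give each line an independent, uniformly random term of $\Phi$, and build its *route* as follows.

Start at $(0,y)$ and go through the variables of the term in increasing order. If the term requires variable $l$ to have value $\beta$, add an arrow from the current vertex to $(l,y+lv,1-\beta)$, and then cross the edge to $(l,y+lv,\beta)$. Finish with an arrow to $(L+1,y+(L+1)v)$.

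The pairs of the system are the ends of the routes. Distinct lines give distinct pairs, so $q=B^d|D|$. The two ends of an arrow determine its line, so there are no parallel arrows.

**Claim.** *An orientation joins the pair of a line if and only if all edges of its route are directed along the route.*

**Proof.** Only necessity needs proof. An edge does not change the position. An arrow of a line with direction $v'$ changes it by a positive multiple of $(1,v')$. A path joining the pair of $(y,v)$ therefore expresses $v$ as a convex combination, with positive coefficients, of the directions of its arrows. Since $D$ lies on a sphere, all these directions equal $v$.

Thus the path stays on the positions of $(y,v)$ and uses only arrows of its route. These arrows start at different levels, so the path is the route itself. □

Fix an orientation, and give each edge the value $\beta$ which is the last coordinate of its head. The edges at the positions of a line then define an assignment of the $L$ variables. By the claim, the pair of the line is joined exactly when this assignment satisfies its term. These events are independent, and each has probability at most $\mathrm{val}$.

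For large $R$ we have $q\cdot\mathrm{val}\ge B^dR/d\ge3N$. By Chernoff's bound, a fixed orientation joins more than $2q\cdot\mathrm{val}$ pairs with probability at most $e^{-q\cdot\mathrm{val}/3}\le e^{-N}$. The edges do not depend on the random choices, and they have at most $2^{N/2}$ orientations.

For the lower bound, take a best assignment for $\Phi$ and give all edges of level $l$ the value of variable $l$. Each pair is now joined with probability exactly $\mathrm{val}$. Fewer than $\frac12q\cdot\mathrm{val}$ pairs are joined with probability at most $e^{-3N/8}$.

The total probability of failure is at most $2^{N/2}e^{-N}+e^{-3N/8}<0.01$. □

## 5. Merging the detours

We shall give each sender one pair to join in each of many copies of a pair system. Its targets will lead to distinct hubs, while all other vertices of its copies will lead to comparatively few hubs. This pattern was suggested by the directed Steiner tree examples of Zosin and Khuller [18] and of Li and Laekhanukit [14].

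Let $\mu$ be the least integer with $(4/3)^\mu\ge4N^2$. Since $2/\log_2(4/3)<4.82$, we have $2^\mu=O(N^{4.82})$. Write $\mathrm{dist}$ for Hamming distance.

**Lemma 7.** *In time polynomial in $N$ one can find words $\sigma_1,\dots,\sigma_N\in\{0,1\}^\mu$ such that, for every $z$,*
$$\sum_{j\ne z}2^{-\mathrm{dist}(\sigma_z,\sigma_j)}\le1/N.\tag{4}$$

**Proof.** For a fixed word $\sigma$, the average of $2^{-\mathrm{dist}(\sigma,\sigma')}$ over all words $\sigma'$ is $(3/4)^\mu$. Choose $2N$ words successively by exhaustive search, each time minimizing the sum of these quantities over the earlier words. The sum over all ordered pairs of distinct indices is then at most $4N^2(3/4)^\mu\le1$.

Hence, for at most $N$ of the words, the sum over the other words exceeds $1/N$. Keep $N$ of the remaining ones. □

**Lemma 8.** *From a pair system and an integer $\nu\ge1$ one can construct, in time polynomial in $\nu$ and the size of the system, a rooted network whose closure satisfies*
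$$\nu2^\mu\,\mathrm{opt}\le\kappa\le2\nu2^\mu\,\mathrm{opt}.$$
*The half orientation of the closure is $\nu2^{\mu-1}q$-connected on $T$. Moreover, $n=O(\nu N^{12.64})$ and $|T|=q2^\mu+1=O(N^{6.82})$.*

**Proof.** Let $[N]$ be the vertex set of $G$. List the pairs as $p_1,\dots,p_q$, with indices taken modulo $q$.

Let $\Omega$ be the set of 0–1 matrices with two rows, numbered 0 and 1, and $\mu$ columns. For $\omega\in\Omega$ and a word $\sigma$, let $\omega[\sigma]$ be the word obtained by reading column $l$ in row $\sigma(l)$, for each $l$. Let $\bar\sigma$ be the complementary word. For fixed $\sigma$, the map $\omega\mapsto(\omega[\sigma],\omega[\bar\sigma])$ is a bijection from $\Omega$ onto the set of pairs of words.

Construct the network as follows.

(i) Take disjoint copies $G(a,\omega)$ of $G$, for $a\in[\nu q]$ and $\omega\in\Omega$.

(ii) Take hubs $h(a,j,y)$, for $a\in[\nu q]$, $j\in[N]$ and $y\in\{0,1\}^\mu$. Add an arrow from vertex $j$ of $G(a,\omega)$ to $h(a,j,\omega[\sigma_j])$.

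(iii) Take senders $t(i,y)$, for $i\in[q]$ and $y\in\{0,1\}^\mu$. For every $a$, write $p_{i+a}=(s,z)$. For every $\omega$ with $\omega[\bar\sigma_z]=y$, add an arrow from $t(i,y)$ to vertex $s$ of $G(a,\omega)$.

There are $O(\nu qN4^\mu)$ vertices, so the size bounds follow from (3).

In (iii), call $(a,\omega,p_{i+a})$ a *task* of the sender, and call $h(a,z,\omega[\sigma_z])$ the *target hub* of the task. Every triple $(a,\omega,p)$ is a task of exactly one sender. Each sender has $\nu2^\mu$ tasks for each of the $q$ pairs. Its tasks lie in different copies, and by the bijection above they have different target hubs.

In the half orientation, a sender can send $\frac12$ to the root through each of its tasks. This gives a flow of value $\nu2^{\mu-1}q$.

In an orientation, call a task *done* if its pair is joined in its copy. The done tasks of a sender give arrow-disjoint paths to the root. Orienting all copies in the same optimal way shows that $\kappa\ge\nu2^\mu\mathrm{opt}$.

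For the upper bound, take any orientation. At most $\nu q4^\mu\mathrm{opt}$ tasks are done, and there are $q2^\mu$ senders. So some sender $t=t(i,y)$ has at most $\nu2^\mu\mathrm{opt}$ done tasks.

A hub reachable from $t$ is either the target hub of a done task, or has the form $h(a,j,\omega[\sigma_j])$ with
$$p_{i+a}=(s,z),\qquad j\ne z,\qquad\omega[\bar\sigma_z]=y.$$
In the second case, $\omega[\sigma_j]$ agrees with $y$ wherever $\sigma_j$ differs from $\sigma_z$. For given $a$ and $j$, this leaves at most $2^{\mu-\mathrm{dist}(\sigma_z,\sigma_j)}$ hubs. By (4) and (3), the number of hubs of the second kind is at most
$$\nu q2^\mu/N\le\nu2^\mu\mathrm{opt}.$$
Now (1) gives $\lambda_x(t,r)\le2\nu2^\mu\mathrm{opt}$. □

## 6. The polynomial bounds

**Proof of Theorem 2.** For large $R$, put $L=\lfloor396\log_2R\rfloor$. Let $\Phi$ consist of the $2^L$ terms which specify all $L$ variables. Then
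$$R^{-396}\le\mathrm{val}=2^{-L}\le2R^{-396}.$$
Lemma 6 gives a pair system with $N\le R^{400}$ and $\mathrm{opt}\le4qR^{-396}$. By Lemma 8, for every $\nu$,
$$\frac{\kappa^*}{\kappa}\ge\frac{q}{4\,\mathrm{opt}}\ge\frac{R^{396}}{16}.$$

For $\nu=1$ we have $n=O(R^{5056})$ and $|T|=O(R^{2728})$. Since $13\cdot396>5056$ and $7\cdot396>2728$, part (a) follows as $R\to\infty$.

For (b), fix a large $R$ with $R^{396}\ge16g$ and let $\nu\to\infty$. The number of terminals stays fixed, while $n=O(\nu)$ and $\kappa^*\ge\nu$. □

For Theorem 3 we use Zuckerman's theorem [19]: for every $\varepsilon>0$, it is NP-hard to estimate the independence number $\alpha$ of an $m$-vertex graph within a factor $m^{1-\varepsilon}$. Independent sets were also encoded by conflicting routes in [9], for a problem in which the routes are prescribed.

**Proof of Theorem 3.** Let $H$ have $m$ vertices, with $m$ large, and $L\ge1$ edges. Put $R=m^{802}$ and $f=802\cdot396$. Then $L+1\le m^2=R^{1/401}$ and $m^f=R^{396}$.

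Regard the direction of each edge of $H$ as a Boolean variable. Consider the sequences of $f$ vertices, repetitions allowed, in which no two vertices are adjacent. For each such sequence, put into $\Phi$ the term stating that all edges at these vertices point towards them.

An orientation of $H$ with $j$ sinks satisfies exactly $j^f$ terms of the list. The largest possible number of sinks is $\alpha$. Hence
$$\mathrm{val}=\alpha^f/|\Phi|\ge R^{-396}.$$

Apply Lemma 6, and then Lemma 8 with $\nu=1$. This takes time polynomial in $m$. Suppose that an algorithm returns an orientation of the closure with $\kappa_x\ge\kappa/n^{1/13}$. With probability at least $0.99$,
$$\frac{\alpha^f}{2n^{1/13}}\le\frac{\kappa_x|\Phi|}{2^\mu q}\le4\alpha^f.$$

The middle quantity can be computed, and $n^{1/13}=O(R^{389})$. We therefore obtain $\alpha$ within a factor $O(m^{389/396})$, which is below $m^{0.99}$ for large $m$. It follows that NP $\subseteq$ BPP. □

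## 7. Rounding

Two subsets of $V$ *cross* if their intersection, both differences and the complement of their union are non-empty. A family is *crossing* if it contains the intersection and the union of any two crossing members.

We use the Edmonds–Giles theorem [7, 8] in the following form. Let $b$ be an integer-valued function on a crossing family of vertex sets of a digraph, submodular on crossing pairs. Then the polytope
$$\{y:\ 0\le y\le1,\ \ \rho_y(Y)-\delta_y(Y)\le b(Y)\text{ for all members }Y\}\tag{5}$$
has integral vertices.

**Proof of Theorem 4(a).** Put $S=V-T$ and $k=\lfloor\kappa_{x^*}\rfloor$. Let $i(Y)$ be the number of arrows and edges with both ends in $Y$. This function is supermodular. With $m_x(Y)=\sum_{v\in Y}\rho_x(v)$, we have
$$\rho_x(Y)=m_x(Y)-i(Y).$$

Write $m^*=m_{x^*}$. Put $\tau=\lfloor m^*(S)\rfloor$ and $u(Z)=\sum_{v\in Z}\lceil m^*(v)\rceil$. For $X\subseteq T$ define
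$$p(X)=\max_{Z\subseteq S}\bigl(k+i(X\cup Z)-u(Z)\bigr).$$
The function $p$ is integer-valued. It is also supermodular: if $Z,Z'$ attain the maximum for $X,X'$, use $Z\cap Z'$ for $X\cap X'$ and $Z\cup Z'$ for $X\cup X'$. Since $x^*$ is $k$-connected on $T$ and $u\ge m^*$, we have $m^*(X)\ge p(X)$ whenever $\emptyset\ne X\subsetneq T$.

Fix $r\in T$ and consider the constraints
$$\begin{aligned}
m_x(X)&\ge p(X)&&(\emptyset\ne X\subseteq T-r),\\
m_x(X\cup S)&\ge p(X)+\tau&&(r\in X\subsetneq T),\\
m_x(v)&\ge\lfloor m^*(v)\rfloor&&(v\in V),\\
m_x(V-v)&\ge|A|+|E|-\lceil m^*(v)\rceil&&(v\in V).
\end{aligned}\tag{6}$$
They are satisfied by $x^*$. The last two lines are the required indegree bounds.

The sets in the first two lines are the non-empty proper subsets of $V$ which contain all or none of $S\cup\{r\}$. They form a crossing family, and their right-hand sides are supermodular on crossing pairs. Singletons and their complements cross no set. Adding them, and keeping the larger bound when a set occurs twice, preserves both properties.

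Fix a reference orientation $x_0$, and let $y(e)$ be the amount by which $x$ reverses the edge $e$. Then
$$m_x(Y)=m_{x_0}(Y)-\rho_y(Y)+\delta_y(Y),$$
where $\rho_y$ and $\delta_y$ refer to the edges as directed by $x_0$. Thus (6) has the form (5). Consequently some orientation $x$ satisfies (6) and has $cx\le cx^*$.

Both evaluating $p$ and finding a violated constraint of (6) reduce to submodular function minimization. An optimal vertex can therefore be found in polynomial time [10].

Let $Y$ split $T$, and put $X=Y\cap T$ and $Z=Y\cap S$. If $r\notin X$, then
$$\rho_x(Y)\ge p(X)+m_x(Z)-i(Y)\ge k-u(Z)+m_x(Z)\ge k-|Z|.$$
If $r\in X$, then
$$\rho_x(Y)\ge p(X)+\tau-m_x(S-Z)-i(Y)\ge k+\tau-u(S)\ge k-|S|.\qquad\square$$

For (b), write $d(X)$ for the size of a cut and $\lambda(u,v)$ for the local edge-connectivity in the underlying undirected graph. Nash-Williams' pairing theorem [15] states that the odd-degree vertices of any graph can be paired by a set $\Pi$ of new edges so that
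$$d_\Pi(X)\le d(X)-2\lfloor\lambda(u,v)/2\rfloor$$
whenever $X$ separates $u$ and $v$. Its use for extending an Eulerian partial orientation is taken from [13].

**Proof of Theorem 4(b).** Let $j=\lfloor\kappa^*/(4|T|)\rfloor$ and fix $r\in T$. Give each edge capacity 1 in both directions. Every set splitting $T$ then has entering and leaving capacity at least $4j|T|$.

By the max-flow min-cut theorem, there is a 0–1 flow $f_1$ carrying $4j$ units from every other terminal to $r$ simultaneously. Likewise there is a 0–1 flow $f_2$ carrying $4j$ units from $r$ to every other terminal. We may assume that neither flow uses an edge in both directions.

Form a mixed graph $M'$ as follows. An edge used by the two flows in opposite directions remains an edge. Every other arrow or edge is replaced by one arrow for each flow using it, in the direction of use.

Since $f_1+f_2$ is a circulation, the arrows of $M'$ have equal indegree and outdegree at each vertex. The flow $f_1$ shows that $\lambda(u,v)\ge4j$ in $M'$ for all distinct terminals $u,v$.

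Take a pairing $\Pi$ for the underlying graph of $M'$. The undirected edges of $M'$ together with $\Pi$ have even degrees, so they have an Eulerian orientation. After deleting $\Pi$, each set $X$ splitting $T$ has indegree at least
$$\tfrac12\bigl(d(X)+d_\Pi(X)\bigr)-d_\Pi(X)\ge2j.$$
Merging the doubled arrows leaves indegree at least $j$. Orient the unused edges of $M$ arbitrarily. □

**Proof of Theorem 4(c).** Let $C$ be the strong component of the mixed graph which contains $T$. All paths between terminals stay in $C$. No cut-edge of the underlying graph on $C$ separates two terminals, since it would need capacity 1 in both directions.

Hence $T$ lies in one 2-edge-connected component of this graph, and that component is strongly connected as a mixed graph. By [6], a strongly connected mixed graph without a cut-edge has a strongly connected orientation. It can be found by directing the edges one at a time while preserving strong connectivity. □

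## 8. Well-balanced orientations and costs

A fractional or integral orientation is *well-balanced* if $\lambda_x(u,v)\ge\lfloor\lambda(u,v)/2\rfloor$ for all $u\ne v$. The following lemma carries our bounds over to this setting.

**Lemma 9.** *Suppose that the arrows of $M$ form a strongly connected digraph on $V$, and let $k\ge1$ be an integer. One can construct a mixed graph $M'$ with terminals, whose edges correspond to those of $M$, such that for every fractional orientation $x$:*

(a) *the connectivity of $x$ on the terminals of $M'$ is $\min(k,\kappa_x)$;*

(b) *if $\kappa_x\ge k$, then $x$ is well-balanced in $M'$, and $\lambda(u,v)=2k$ for all distinct terminals of $M'$.*

*The graph $M'$ has $O((|A|+|E|+k|T|)^2)$ vertices and is constructed in time polynomial in this bound.*

**Proof.** Replace each edge $uv$ by an edge between two new vertices $u',v'$, together with the arrows $uu',u'u,vv',v'v$. This does not change the flow values between old vertices. Next attach a new vertex to each $t\in T$ by $k$ arrows in each direction. The attached vertices are the new terminals. At this point (a) holds.

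Every old vertex $v$ is now incident only with arrows. We replace it by a switching network. For each entering arrow $a$ take a directed path, the *row* of $a$, with one vertex for each leaving arrow. Let $a$ end at its first vertex. For each leaving arrow $b$ take a directed path, the *column* of $b$, with one vertex for each entering arrow. Let $b$ start at its last vertex. For every $a$ and $b$, add an arrow from the $b$-vertex of row $a$ to the $a$-vertex of column $b$.

A flow through $v$ decomposes into amounts passing from $a$ to $b$, and these can be routed through row $a$ and column $b$ within the capacities. Conversely, contracting the network turns a new flow into an old one. So (a) still holds.

The arrows still form a strongly connected digraph. Indeed, each entering arrow leads to each leaving arrow, and every vertex of the switching network lies on such a connection.

Non-terminals of $M'$ have degree at most 3. A pair involving one of them therefore requires connectivity at most 1, which the arrows provide. Terminals have degree $2k$, so a pair of terminals requires at most $k$. Finally, if $\kappa_x\ge k$, every set splitting the terminals has $d(X)=\rho_x(X)+\delta_x(X)\ge2k$. This proves (b). □

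**Theorem 10.** (a) *Fix $k\ge2$. Given an undirected graph which is $2k$-edge-connected between its terminals, with costs 0 and 1 on the directions of its edges, it is NP-hard to distinguish the following cases:*

- *there is a well-balanced orientation of cost 0;*
- *every orientation that is 2-connected on the terminals has positive cost.*

(b) *There are arbitrarily large mixed graphs whose half orientation is well-balanced, but in which no orientation satisfies*
$$\lambda_x(u,v)\ge n^{-1/53}\lfloor\lambda(u,v)/2\rfloor\quad\text{for all }u\ne v.\tag{7}$$

(c) *Unless* NP $\subseteq$ BPP, *no polynomial algorithm finds an orientation satisfying* (7) *in every mixed graph that has a well-balanced orientation.*

**Proof.** For (a), apply Lemma 9 to the mixed graphs of Section 3, whose half orientations are $k$-connected on $T$. Pass to the underlying undirected graph. Charge 1 for reversing an arrow and 0 for every other direction. The orientations of cost 0 are exactly the orientations of the mixed graph, so the two claims of Section 3 apply.

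The closures used for Theorems 2(a) and 3 have $O(n^2)$ arrows and edges. For $k\le n$, Lemma 9 turns them into mixed graphs with $n'=O(n^4)$ vertices. Hence $(n')^{1/53}<n^{1/13}$ for large $n$.

For (b), use the examples of Theorem 2(a) with $k=2^{\mu-1}q$. Their half orientations are $k$-connected on $T$, and the proof of that theorem gives $\kappa\le k/n^{1/13}$. So (7) fails in $M'$ for some pair of terminals.

For (c), take a closure from the proof of Theorem 3. Run the supposed algorithm on $M'$ for each $k\in[n]$, stopping it at its time bound, and keep the best orientation returned. For $k=\kappa$, the graph $M'$ has a well-balanced orientation. Then (7) gives $\kappa_x\ge\kappa/n^{1/13}$, and the proof of Theorem 3 yields NP $\subseteq$ BPP. □

By (a), unless P = NP, no polynomial algorithm comes within any factor of the cheapest cost of an orientation that is $k$-connected on $T$, even if its own orientation need only be 2-connected on $T$. For $T=V$, Frank's algorithm attains both the cost and the connectivity exactly.
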